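# The exact log-squared law for the information in Gaussian-beam speckle

Claude

*Autonomous unpublished manuscript*

**Abstract**

*The length of a key extracted from a speckle image is limited by the information that survives the detector noise. Škorić bounded this information by treating the image as a Gaussian random field. His bound grows as the square of the logarithm of the signal to noise ratio (SNR). We ask whether speckle attains it.*

*We consider fully developed, polarised speckle from a Gaussian beam, observed in additive white Gaussian noise. We take the limit of a large detector first and of high SNR second. We prove that the log-squared law holds, but with a smaller constant. The ratio of the information per unit area to the Gaussian bound tends to*

$$\theta=\frac{1}{\sqrt2\,\ln(1+\sqrt2)}=0.8022\ldots$$

*For a periodic detector we also find how the information accumulates with spatial frequency. The outer fraction $1-\theta$ of the Fourier coefficients that stand above the noise adds nothing to leading order. The loss comes from the common complex zeros of the field and its conjugate, and its size is fixed by a Monge–Ampère equation.*

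**Keywords:** speckle, Physical Unclonable Function, Gabor transform, mutual information, phase retrieval, Sylvester matrix

## 1 Introduction

### 1.1 The information in a speckle image

An optical Physical Unclonable Function is a piece of scattering material whose speckle pattern serves as a source of key bits [2]. The bits are usually taken from Gabor coefficients of a camera image. To choose a key length, a designer needs the mutual information between two noisy images of the same pattern. This quantity has been estimated from data by compression [3]. Recent protocol analyses start from the error rate and min-entropy of the binarized string [4].

Škorić [1, Section 3.3] gave an analytic upper bound. He approximated the intensity correlation by a Gaussian curve and replaced the joint law of the Gabor coefficients by a normal law with the same covariance. The filter parameters then drop out. For a fine grid of filter positions the bound, in nats per unit area, is

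$$\mathcal I_G=\frac12\int\frac{d^2k}{(2\pi)^2}\ln\left(1+c_1e^{-c_2|k|^2}\right)\sim\frac{(\ln c_1)^2}{16\pi c_2}\qquad(c_1\to\infty).\tag{1}$$

Here $c_1$ is an SNR and $c_2$ is proportional to the speckle area. (In [1] wave numbers are spaced by $\pi/L$, so that (1) appears multiplied by the area $4L^2$.)

When the source has a Gaussian profile, the first approximation is exact. Only the normal law remains in question. Does the true information grow as $(\ln c_1)^2$, and if so, with which constant?

### 1.2 Intensity measurements and phase retrieval

There are good reasons to expect (1) to be sharp. Wide Gabor filters give nearly normal coefficients [1]. A detector that measured the complex field itself would collect exactly the leading term of (1). Moreover, Mecozzi and Shtaif [6] showed that for band-limited signals in one dimension, discarding the phase costs at most one bit per degree of freedom. A cost of that size would not affect the leading term.

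Two dimensions are different, because most polynomials in two variables do not factor, whereas an intensity always does. This fact underlies uniqueness in phase retrieval [7]. It does not tell us what happens at finite noise, where smooth objects make the problem badly conditioned [8]. Elser and Eisebitt [5] computed the information in noisy diffraction data when the measured intensities are independent up to Friedel symmetry. In our problem the dependence between intensities is the whole issue. As far as we know, (1) has not been improved for this model, and no matching lower bound has been given.

### 1.3 Contributions and outline

- In Section 2 we define the model and state the results. Under the assumptions given in the abstract, the information per unit area is asymptotic to $\theta\,\mathcal I_G$.
- In Section 3 we reduce the problem to finding the largest minor of a weighted Sylvester matrix.
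- In Section 4 we bound all minors from above, using the common zeros of two polynomials.
- In Section 5 we construct a minor that meets the bound.

The appendices contain an entropy estimate for quadratic maps and the passage to an infinite detector.

Several tools are borrowed. We locate zeros from dominant terms as Huber and Sturmfels do [9], and we find dominant diagonals in Sylvester matrices as Canny and Emiris do [10]. The upper bound uses Kantorovich duality. The lower bound glues polynomials in the manner of Viro's patchworking and uses classical interpolation line by line [11].

## 2 Speckle from a Gaussian beam

### 2.1 Motivation and definitions

We use the random phase model in the limit of many scatterers [14]. The amplitude $A(x)$, $x\in\mathbb R^2$, is then a circular complex Gaussian field. For a Gaussian source profile we can choose units such that

$$\langle A(x)\overline{A(x')}\rangle=e^{-|x-x'|^2/4},$$

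where $\langle\cdot\rangle$ denotes expectation. The detector records

$$Y=I+\varepsilon W,\qquad I=|A|^2,$$

with $W$ an independent real white noise of unit spectral density. This is the noise model of [1], with $c_1=2\pi/\varepsilon^2$ and $c_2=1/2$. We put $\Lambda=\ln(1/\varepsilon)$, so that $\mathcal I_G\sim\Lambda^2/(2\pi)$.

For a random signal $U$ we write $H(U;\varepsilon)=\mathbf I(U;U+\varepsilon W)$, where $\mathbf I$ is mutual information. The function $S\mapsto H(I|_S;\varepsilon)$ is monotone, subadditive and translation invariant. Hence the information per unit area

$$\mathcal I(\varepsilon)=\lim_{L\to\infty}L^{-2}H\left(I|_{[0,L]^2};\varepsilon\right)\tag{2}$$

exists, and the limit is also the infimum over $L$.

We also consider a periodic detector of side $L$. With $\kappa=2\pi/L$ and $V(p)=|p|^2/2$, its field is

$$A_L(x)=\frac{2\sqrt\pi}{L}\sum_{p\in\mathbb Z^2}e^{-\kappa^2V(p)}\,\xi_p\,e^{i\kappa p\cdot x}.\tag{3}$$

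The $\xi_p$ are independent standard complex Gaussians.

### 2.2 Results

**Theorem 1.** *As $\varepsilon\to0$,*

$$\mathcal I(\varepsilon)=(\theta+o(1))\frac{\Lambda^2}{2\pi},\qquad\theta=\frac1{\sqrt2\,\ln(1+\sqrt2)}.$$

*The mutual information per unit area between two images of the same pattern, with independent detector noise, has the same asymptotics.*

**Theorem 2.** *Fix $\beta\in(0,\infty]$, and let $L=L(\varepsilon)\ge1$ satisfy $\ln L=o(\Lambda)$. Retain the Fourier coefficients of $|A_L|^2+\varepsilon W$ with wave number $|k|\le\beta\sqrt\Lambda$. As $\varepsilon\to0$, their mutual information with $A_L$, divided by $L^2$, is*

$$\int_{|k|\le\beta\sqrt\Lambda}\frac{d^2k}{(2\pi)^2}\left(\Lambda-\frac{|k|^2}{4\theta}\right)_++o(\Lambda^2).\tag{4}$$

The normal approximation gives (4) with $\theta$ replaced by 1. Thus the image behaves as if the speckle area $c_2$ were larger by the factor $1/\theta=1.246\ldots$ Its Fourier coefficients stand above the noise up to $|k|^2\approx4\Lambda$, but those with $|k|^2\le4\theta\Lambda$ already contain all the information to leading order.

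On the periodic detector, a sine Gabor filter with width $w$ and wave vector $k_0$ multiplies the coefficient at $k$ by a nonzero multiple of $\sinh(w^2k_0\cdot k)$. Two perpendicular filters, applied at all positions, therefore determine every coefficient except the constant one, which carries $O(\Lambda)$ nats. So (4) with $\beta=\infty$ is also the information in this complete set of Gabor coefficients.

Sections 3–5 prove Theorem 2. Appendix B derives Theorem 1 from it.

## 3 From information to determinants

### 3.1 Two lemmas on Gaussian noise

**Lemma 1.** *For jointly distributed signals $U,U'$ in a real Hilbert space,*

$$H(U;\varepsilon)\le H(U';\varepsilon/\sqrt2)+\varepsilon^{-2}\langle|U-U'|^2\rangle.$$

*Proof.* Observe $U'$ and $U-U'$ separately, in independent noises of strength $\varepsilon/\sqrt2$. The sum of the outputs is $U+\varepsilon W$. The information in the pair is at most the sum of the two separate informations. The second of these is at most the signal energy divided by twice the noise variance. ∎

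**Lemma 2.** *Let $F:\mathbb R^n\to\mathbb R^m$ be a homogeneous quadratic map with Jacobian $J$, and let $N=n+m$. For independent standard Gaussian vectors $\xi$ and $W$,*

$$\mathbf I(\xi;F(\xi)+W)=\tfrac12\ln\left\langle\det\left(1+J(\xi)J(\xi)^{T}\right)\right\rangle+O(N\ln N).$$

*The implied constant is absolute.*

The proof is in Appendix A.

### 3.2 The Jacobian of the intensity

Put $\lambda=\Lambda/\kappa^2$ and $R=4\sqrt\lambda$. Discard the terms of (3) with $|p|>R$. The resulting mean square error in the intensity is $o(\varepsilon^2)$, even after integration over the detector. By Lemma 1 it suffices to treat the truncated field at the noise levels $2^{\pm1/2}\varepsilon$. These constant factors are absorbed in the error term of (5) below.

The normalized Fourier coefficients of the intensity are

$$F_q=\frac{4\pi}{\varepsilon L}\sum_p e^{-\kappa^2[V(p)+V(q-p)]}\,\xi_p\bar\xi_{p-q},\qquad|q|\le2R.$$

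We apply Lemma 2 to those with $|q|\le\beta\sqrt\lambda$. Here $N$ is of order $\Lambda L^2$, so $N\ln N=o(L^2\Lambda^2)$. Passing from real coordinates to the variables $\xi_p,\bar\xi_p$ and the outputs $F_q$ is a unitary change of bases. By the Cauchy–Binet formula, the determinant in Lemma 2 is therefore the sum of the squared moduli of all minors of the complex Jacobian, including the empty minor.

To describe these minors, we reuse the letter $A$ and introduce two Laurent polynomials in $x=(x_1,x_2)$ with independent coefficients,

$$A=\sum_{|p|\le R}a_px^p,\qquad B=\sum_{|p|\le R}b_px^p,\qquad x^p=x_1^{p_1}x_2^{p_2}.$$

They represent the field and its conjugate. The Jacobian of $(A,B)\mapsto AB$ is the Sylvester matrix, whose columns are the coefficient vectors of $x^pA$ and $x^pB$, $|p|\le R$. For a monomial $\mathfrak m$ in the $a_p,b_p$, let $V(\mathfrak m)$ be the sum of $V(p)$ over its factors. Define

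$$\Delta=\max\Big[\lambda\,\#\mathcal S-\sum_{\mathcal T}V(p)-V(\mathfrak m)\Big].$$

The maximum runs over row sets $\mathcal S\subset\{|q|\le\beta\sqrt\lambda\}$, column sets $\mathcal T$ of the same cardinality, and monomials $\mathfrak m$ with nonzero coefficient in the corresponding minor. The difficulty of the problem lies in the last condition, since terms of a determinant can cancel.

The coefficients of a Sylvester minor are integers whose absolute values sum to at most $N!$. The root mean square of a homogeneous polynomial in $\xi,\bar\xi$ is at least the modulus of its largest coefficient, as one sees by projecting onto the Hermite polynomials of top degree. For degree at most $N$, it is at most $e^{O(N\ln N)}$ times that modulus. There are at most $2^N$ minors. The mutual information in Theorem 2 is therefore

$$\kappa^2\Delta+o(L^2\Lambda^2).\tag{5}$$

Define $r$ and $\lambda_0\le\lambda$ by

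$$2r^2=\min(\beta^2,4\theta)\,\lambda,\qquad\lambda_0=\frac{r^2}{2\theta}.$$

Then $r\to\infty$ and $3r\le R=O(r)$. Substituting $k=\kappa q$ in (4), we see that it remains to prove

$$\Delta=\pi r^2\lambda_0+2\pi r^2(\lambda-\lambda_0)+o(r^4).\tag{6}$$

### 3.3 Formal power series

Let $\mathbb K$ be the field of Hahn series in $t$, with complex coefficients and real exponents. The *size* of a nonzero series $f$ is $\|f\|=e^{-s}$, where $s$ is its lowest exponent. The field is complete, and $\|f+f'\|\le\max(\|f\|,\|f'\|)$. We use three standard facts.

- **Largest monomial.** Consider a complex polynomial on a polydisc over $\mathbb K$. Its maximal size equals the largest of the maximal sizes of its monomials. This value is attained at a point where every variable has maximal size.
- **Dominant diagonal.** If a square matrix has diagonal entries of size 1 and other entries of size less than 1, then its determinant has size 1. The entries of its inverse have size at most 1.
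- **Hensel's lemma.** Let two Laurent polynomials have coefficients of size at most 1. Suppose that at $(1,1)$ their values have size at most $\gamma<1$ and their Jacobian determinant has size 1. Then they have a common zero $w$ with $\|w_i-1\|\le\gamma$.

Let $\mathsf J$ be the Sylvester matrix with the columns $x^pA$ and $x^pB$ multiplied by $t^{V(p)}$, and with row $q$ multiplied by $t^{-|q|^2/4}$. By the first fact,

$$\Delta=\max\Big[\sum_{q\in\mathcal S}\Big(\lambda-\frac{|q|^2}4\Big)+\ln\|\det\mathsf J_{\mathcal S\mathcal T}\|\Big].\tag{7}$$

This maximum runs over $\mathcal S,\mathcal T$ and over coefficients in $\mathbb K$ with $\|a_p\|,\|b_p\|\le e^{-V(p)}$.

We may change these coefficient bounds by factors $e^{O(r)}$. A minor has degree $O(r^2)$, so this changes (7) by only $O(r^3)$. Since $V(p)+V(q-p)=|q|^2/4+|p-q/2|^2$, an entry of $\mathsf J$ in row $q$ and in a column with index $p$ then has size at most

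$$e^{-|p-q/2|^2+O(r)}.\tag{8}$$

## 4 The upper bound

### 4.1 Common zeros

Let $Z$ be a set of common zeros of $A$ and $B$ in $(\mathbb K^*)^2$. The *position* of $z\in Z$ is $y_z=(\ln\|z_1\|,\ln\|z_2\|)$. Define

$$\mathsf E(z,q)=z^q\,t^{|q|^2/4+|y_z|^2},\qquad\text{so that}\quad\|\mathsf E(z,q)\|=e^{-|y_z-q/2|^2}.\tag{9}$$

Every $x^pA$ and $x^pB$ vanishes on $Z$. Hence $\mathsf E\mathsf J=0$. This relation ties the minors of $\mathsf J$ to minors of $\mathsf E$ on disjoint index sets.

**Lemma 3.** *Let $EX=0$, where the entries of $E$ have size at most 1. Write $E_{\mathcal R}$ for a square submatrix containing all rows of $E$, and $X_{\mathcal S}$ for one containing all columns of $X$. For every such $\mathcal R$,*

$$\|\det E_{\mathcal R}\|\cdot\max_{\mathcal S}\|\det X_{\mathcal S}\|\le\max_{\mathcal S\cap\mathcal R=\emptyset}\|\det X_{\mathcal S}\|.$$

*Proof.* We may assume that $E_{\mathcal R}$ is invertible. Then $X=MX_{\mathcal R^c}$, where $M$ consists of an identity block and the block $-E_{\mathcal R}^{-1}E_{\mathcal R^c}$. Up to sign, each nonzero minor of $M$ is a maximal minor of $E$ divided by $\det E_{\mathcal R}$. Its size is thus at most $1/\|\det E_{\mathcal R}\|$. Now apply Cauchy–Binet. ∎

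### 4.2 The Monge–Ampère equation

Lemma 3 suggests the following picture. Each zero must be matched with a frequency $q$ outside $\mathcal S$, at the cost $|y_z-q/2|^2$. The zeros will have density 2 and the frequencies have density 1. Where all available frequencies are used, an optimal matching $q=\nabla g(y)$ should therefore satisfy $\det D^2g=2$.

This motivates the definition of a radial convex function $g$. As a function of $s=|y|$, let

$$g'(s)=\sqrt{2r^2+2s^2}\quad(0<s\le r),\qquad g(s)=s^2\quad(s\ge r).\tag{10}$$

Integration gives

$$g(0)=-\frac{r^2\ln(1+\sqrt2)}{\sqrt2}=-\lambda_0.$$

This is where $\theta$ comes from. For $0<s<r$ the Hessian of $g$ has the eigenvalues

$$g'/s>2,\qquad g''=2s/g'<1,\tag{11}$$

whose product is 2. The gradient maps the punctured disc $0<|y|<r$ onto the annulus $\sqrt2r<|q|<2r$.

Let $g^*$ be the Legendre transform of $g$, and put

$$\phi(y)=|y|^2-g(y),\qquad\psi(q)=g^*(q)-|q|^2/4.$$

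Since $g'\ge2s$ and $g(r)=r^2$, both functions are nonnegative. They vanish for $|y|\ge r$ and $|q|\ge2r$ respectively. Both are $O(r^2)$, with Lipschitz constant $O(r)$. Fenchel's inequality gives

$$-|y-q/2|^2\le\psi(q)-\phi(y),\qquad\lambda_0-|q|^2/4\le\psi(q).\tag{12}$$

The first inequality is an equality for $q=\nabla g(y)$. The second is an equality for $|q|\le\sqrt2r$. Using these equalities and substituting $q=\nabla g(y)$ on the annulus, we find

$$\int\psi-2\int\phi=2\pi r^2\lambda_0-\frac{\pi r^4}2-4\pi r^4\int_0^1\Big(\sqrt{\tfrac{1+s^2}2}-s\Big)^2s\,ds.$$

The last integral equals $(\sqrt2\ln(1+\sqrt2)-1)/8$. Hence

$$\int\psi-2\int\phi=\pi r^2\lambda_0.\tag{13}$$

### 4.3 Bounding the minors

Fix a minor in (7), and let $\sigma=(\frac12,\frac12)$. At a cost $O(r^3)$ we may assume that

$$\|a_p\|=e^{-V(p)},\qquad\|b_p\|=e^{-V(p+\sigma)}.$$

At a point with position $y$, the terms of $A$ have sizes proportional to $e^{-V(p-y)}$. Those of $B$ have sizes proportional to $e^{-V(p+\sigma-y)}$.

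Take $y=(i,j)/2$ with $i,j\in\mathbb Z$, $i+j$ odd and $|y|<r$. Each polynomial then has exactly two dominant terms. Their exponents differ by $(1,0)$ for one polynomial and by $(0,1)$ for the other. The two binomials have a nondegenerate common zero with position $y$. After rescaling, Hensel's lemma lifts it to a common zero of $A$ and $B$. Let $Z$ consist of these zeros, one for each $y$.

By (9), the columns $q=2y_z$ of $\mathsf E$ form a matrix with dominant diagonal. So $\mathsf E$ has a maximal minor of size 1. Apply Lemma 3 to the transpose of $\mathsf E\mathsf J=0$, restricted to the columns $\mathcal T$ and rescaled by the factor $e^{O(r)}$ in (8). Together with (9) and (12), this gives

$$\ln\|\det\mathsf J_{\mathcal S\mathcal T}\|\le\max_{\mathcal R\cap\mathcal S=\emptyset}\ln\|\det\mathsf E_{\mathcal R}\|+O(r^3)\le\sum_{q\notin\mathcal S}\psi(q)-\sum_{z\in Z}\phi(y_z)+O(r^3).$$

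The first sum in (7) is at most $\sum_{\mathcal S}\psi+(\lambda-\lambda_0)\#\mathcal S$. If $\lambda>\lambda_0$, then $\mathcal S$ lies in the disc $|q|\le\sqrt2r$. In either case,

$$\Delta\le\sum_q\psi(q)-\sum_{z\in Z}\phi(y_z)+2\pi r^2(\lambda-\lambda_0)+O(r^3).$$

The positions $y_z$ form a shifted lattice of density 2. Replacing the sums by integrals and using (13) proves the upper bound in (6).

## 5 The lower bound

By (7), one good choice of $A$ and $B$ suffices. We must arrange that the matching of Section 4.2 is not destroyed by cancellation. To this end we place the zeros on straight lines, in a direction adapted locally to the Hessian of $g$.

Fix a small $\eta>0$, then a much smaller $\delta>0$, and let $r\to\infty$. Put $\ell=\delta r$. Positive constants $c,C$ depend only on $\eta$. Constants in $O(1)$, $O(r)$ and $O(r^3)$ may also depend on $\delta$. A quantity is *negligible* if its size is at most $e^{-c\ell^2}$. For small $\delta$ and large $r$, it remains negligible after multiplication by $e^{C\delta\ell^2+O(r)}$.

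### 5.1 Choice of the polynomials

Let $U_k$ be the half-open squares of the grid $\ell\mathbb Z^2$ that lie in the region $\eta r\le|y|\le(1-\eta)r$. Let $U_k'$ be the concentric square of side $(1-2\eta)\ell$. The $U_k'$ cover all but a fraction $O(\eta)$ of the disc $|y|<r$.

By (11), the Hessian of $g$ at the centre of $U_k$, viewed as a quadratic form, takes the value 1 on some unit vector. Rotate the Hessian through an angle at most $\delta$ so that this vector has rational slope, and call the result $G_k$. We obtain perpendicular integer vectors $u,v$ of equal length $\mu$ such that, in the basis $u/\mu,v/\mu$,

$$G_k=\begin{pmatrix}2+\alpha^2&\alpha\\ \alpha&1\end{pmatrix}\tag{14}$$

for some real $\alpha$. These data depend on $k$. By scaling, they can be chosen independently of $r$.

With $\Gamma_k=\mathbb Zu+\mathbb Zv$ and $\sigma_k=(u+v)/2$, define the theta series

$$A_k=\sum_{p\in\Gamma_k}t^{V(p)}x^p,\qquad B_k=\sum_{p\in\Gamma_k}t^{V(p+\sigma_k)}x^p.$$

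For $p\in U_k$, give $A$ and $B$ the coefficients of $A_k$ and $B_k$. Set all other coefficients to zero. Then $\|a_p\|,\|b_p\|\le e^{-V(p)+O(r)}$, as permitted in (7).

Consider the points

$$z^0=(\omega_1t^{-y_1},\omega_2t^{-y_2}),\qquad y=\frac{iu+jv}2\in U_k',\quad i+j\text{ odd},\tag{15}$$

where $\omega\in(\mathbb C^*)^2$ is any of the $\mu^2$ solutions of $\omega^u=\omega^v=-1$. At such a point, $A_k$ is proportional to

$$\sum_{m,n}(-1)^{m+n}\,t^{\frac{\mu^2}2[(m-i/2)^2+(n-j/2)^2]}.$$

This sum vanishes, by the reflection $m\mapsto i-m$ if $i$ is odd, and by $n\mapsto j-n$ if $j$ is odd. The same argument applies to $B_k$, with $(i,j)$ replaced by $(i-1,j-1)$.

Each series has two dominant terms. Their exponents differ by $u$ for one series and by $v$ for the other, so the normalized Jacobian determinant has size 1. The terms of $A-A_k$ and $B-B_k$ have $|p-y|\ge\eta\ell$, and are negligible relative to the dominant terms. By Hensel's lemma, $A$ and $B$ have a common zero $z$ for which both $z_1/z_1^0-1$ and $z_2/z_2^0-1$ are negligible.

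Let $Z$ be the set of all these zeros. Counted with multiplicity, their positions have density 2 in each $U_k'$. Let $\mathcal T$ be the set of columns $x^pA,x^pB$ with $p\in\bigcup_kU_k'$. Both $Z$ and $\mathcal T$ have $(2\pi-O(\eta))r^2$ elements. The columns in $\mathcal T$ are supported in $|q|\le2r$.

### 5.2 A large minor of the Sylvester matrix

**Lemma 4.** *The columns $\mathcal T$ of $\mathsf J$ have a maximal minor of size at least $e^{-O(r^3)}$.*

*Proof.* For $p\in U_k'$ write $p=s+\gamma$, with $\gamma\in\Gamma_k$ and $s$ in a fixed set of coset representatives. Assign the row $s+2\gamma$ to the column $x^pA$, and the row $s+2\gamma-u-v$ to the column $x^pB$. The rows assigned within one square are distinct. They lie within $O(1)$ of $2U_k'$, so rows belonging to different squares are distinct too.

Consider the resulting square matrix and a column with $p\in U_k'$. By (8), the entry in row $q$ is negligible if $q$ belongs to another square or if $q-p\notin U_k$. The remaining nonzero entries have $q=s+\gamma+\gamma'$ with $\gamma'\in\Gamma_k$.

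Change the row factor $t^{-|q|^2/4}$ to $t^{-|q-s|^2/4}$, and rescale each column suitably. All these factors have size $e^{O(r)}$. Completing the square, the sizes of the remaining entries become

$$e^{-|\gamma'-\gamma|^2/4}\quad\text{for }x^pA,\qquad e^{-|\gamma'-\gamma+u+v|^2/4}\quad\text{for }x^pB.$$

The assigned entries thus form a dominant diagonal. ∎

### 5.3 A large minor of the evaluation matrix

**Lemma 5.** *There is a set $\mathcal R$ of $\#Z$ lattice points in the annulus $\sqrt2r<|q|<2r$ such that*

$$\ln\|\det\mathsf E_{\mathcal R}\|\ge\sum_{q\in\mathcal R}\psi(q)-\sum_{z\in Z}\phi(y_z)-C\delta^3r^4.$$

*Proof.* Put $\hat{\mathsf E}(z,q)=t^{\psi(q)-\phi(y_z)}\mathsf E(z,q)$. This entry has size $e^{-D(y_z,q)}$, where

$$D(y,q)=g(y)+g^*(q)-q\cdot y\ge0.$$

Keep only the columns $q\in\bigcup_k\nabla g(U_k)$. We will construct a right inverse of this matrix with entries of size at most $e^{C\delta\ell^2}$. Cauchy–Binet then gives a maximal minor of size at least $e^{-C\delta\ell^2\#Z}$, which is the assertion.

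*Step 1: a quadratic model.* Let $g_k$ be the quadratic function with Hessian $G_k$ that agrees with $g$ to first order at the centre of $U_k$. The corresponding function $D_k$ is

$$D_k(y,q)=\tfrac12d^TG_k^{-1}d,\qquad d=q-\nabla g_k(y).$$

The model matrix has rows indexed by the points (15), columns $q\in\mathbb Z^2$, and entries

$$(z^0)^q\,t^{g_k(y)+g_k^*(q)}=\omega^q\,t^{D_k(y,q)}.$$

We claim that it has a finitely supported right inverse with entries of size at most $e^{O(r)}$.

The $\omega$ form a coset of the character group of $\mathbb Z^2/\Gamma_k$. A finite Fourier transform in $\omega$ therefore separates the cosets of $\Gamma_k$. This transform and its inverse have complex entries, of size at most 1. So it suffices to treat the matrix $[t^{D_k(y,q)}]$ with $y=(iu+jv)/2$ and $q=s+mu+nv$, for fixed $s$. From (14),

$$D_k=\frac{\mu^2}4(m-i-\alpha n-\tau_1)^2+\frac{\mu^2}2\Big(n-\frac j2-\frac{\alpha i}2-\tau_2\Big)^2,\tag{16}$$

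with real constants $\tau_1,\tau_2$.

This matrix acts on a vector $f(m,n)$ in two stages. The first sums over $m$ for each $n$ and produces a function of $(i,n)$. The second sums over $n$ for each $i$ and produces a function of $(i,j)$. For fixed $i$ the parity of $j$ is fixed, so $j/2$ moves in unit steps.

Each stage therefore consists of matrices of the form $[t^{a(m-i-\tau)^2}]$, with $a>0$ fixed and with $i$ in an interval of integers of magnitude $O(r)$. Shift $m$ so that $0\le\tau<1$, and restrict $m$ to the same interval. Up to row and column factors of size $e^{O(r)}$, the matrix is then $[t^{a(m-i)^2}]$, which has a dominant diagonal. Solving the second stage and then the first proves the claim.

*Step 2: comparison with the model.* On $U_k$, Taylor's theorem gives $|g-g_k|\le C\delta\ell^2$ and $|\nabla g-\nabla g_k|\le C\delta\ell$. For $q=\nabla g(y')$ with $y'\in U_k$ we have

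$$g_k^*(q)-g^*(q)=g(y')-g_k(y')+D_k(y',q).$$

Hence $|g^*-g_k^*|\le C\delta\ell^2$ on $\nabla g(U_k)$.

Now let $y\in U_k'$. Both $D(y,\cdot)$ and $D_k(y,\cdot)$ are convex, and both are at most $C\delta\ell^2$ at $\nabla g(y)$. On the boundary of $\nabla g(U_k)$ both are at least $c\ell^2$, by the uniform convexity of $g$ on $U_k$. Convexity extends this lower bound to every $q\notin\nabla g(U_k)$.

*Step 3: assembly.* In the model matrix, delete the columns outside $\nabla g(U_k)$ and replace $z^0$ by $z$. Both operations change the entries negligibly. The product with the right inverse of Step 1 still has a dominant diagonal, so a right inverse with the same bound exists.

Next replace $g_k,g_k^*$ by $g,g^*$. This rescales rows and columns by factors of size between $e^{-C\delta\ell^2}$ and $e^{C\delta\ell^2}$. Thus each diagonal block of $\hat{\mathsf E}$ has a right inverse with entries of size at most $e^{C\delta\ell^2}$.

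By Step 2 the off-diagonal blocks are negligible. The product of $\hat{\mathsf E}$ with the block-diagonal matrix of right inverses therefore has a dominant diagonal. Inverting this product gives the required right inverse. ∎

### 5.4 Completion of the proof

Apply Lemma 3 to $\mathsf E$ and the columns $\mathcal T$ of $\mathsf J$, on the index set $|q|\le2r$. By Lemmas 4 and 5, there is a row set $\mathcal S$ disjoint from $\mathcal R$ with

$$\ln\|\det\mathsf J_{\mathcal S\mathcal T}\|\ge\sum_{\mathcal R}\psi-\sum_Z\phi(y_z)-C\delta^3r^4-O(r^3).\tag{17}$$

The annulus and the inner disc $|q|\le\sqrt2r$ both have area $2\pi r^2$. So $\mathcal R$ contains all but $O(\eta r^2)$ lattice points of the annulus. Consequently $\mathcal S$ has only $O(\eta r^2)$ points there, and it contains all but $O(\eta r^2)$ points of the inner disc.

Remove from $\mathcal S$ the rows in the annulus. By Laplace expansion and (8), some minor on the remaining rows still satisfies (17). These rows are allowed in (7). On them,

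$$\lambda-|q|^2/4=\psi(q)+\lambda-\lambda_0.$$

Inserting this minor in (7) and using (13), we obtain

$$\Delta\ge\pi r^2\lambda_0+2\pi r^2(\lambda-\lambda_0)-O(\eta r^4)-C\delta^3r^4-O(r^3).$$

Let $r\to\infty$, then $\delta\to0$, then $\eta\to0$. This proves (6), and with it Theorem 2. ∎

## 6 Summary

We have studied fully developed speckle from a Gaussian beam in white Gaussian detector noise. At high SNR the results are as follows.

- The information per unit area obeys the log-squared law of [1], with the constant multiplied by $1/(\sqrt2\ln(1+\sqrt2))$.
- The same constant governs the mutual information between two exposures. A key length based on the Gaussian formula is asymptotically too large by the factor $1.246\ldots$
- On a periodic detector, the outer fifth or so of the Fourier coefficients above the noise is redundant to leading order.

These statements are asymptotic. They do not give the size of the correction at the SNR of a particular camera. They also do not cover hard-edged apertures, intensity-dependent noise or perturbations of the source.

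## Appendix A. Information in a noisy quadratic map

Here we prove Lemma 2. Put $X=(\xi,W)$ and $Y=\Phi(X)=F(\xi)+W$. Let $\Pi=(\Pi_S)$ be the vector of maximal minors of $D\Phi=[J,\,1]$. It is a polynomial in $\xi$ of degree at most $m$, and $|\Pi|^2=\det(1+JJ^T)$. The mutual information equals $h(Y)-h(W)$, where $h$ is differential entropy.

**Lower bound.** Choose $S$ with $\langle\Pi_S^2\rangle\ge2^{-N}\langle|\Pi|^2\rangle$. For fixed $X_{S^c}$, Bézout's theorem shows that each point has at most $2^m$ nondegenerate preimages under $X_S\mapsto Y$. A change of variables gives

$$h(Y)\ge h(Y\mid X_{S^c})\ge h(W)+\langle\ln|\Pi_S|\rangle-m\ln2.$$

The Carbery–Wright inequality [12] states that a nonzero real polynomial $P$ of degree at most $m$ in Gaussian variables satisfies

$$\mathrm{Prob}\big[|P|\le a\langle P^2\rangle^{1/2}\big]\le Cm\,a^{1/m},$$

with $C$ absolute. Integrating it gives $\langle\ln|\Pi_S|\rangle\ge\frac12\ln\langle\Pi_S^2\rangle-O(N\ln N)$, as required.

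**Upper bound.** We first show that $\Pi$ varies little on a ball that is not too small. This is a vector version of Kane's strong anticoncentration estimate [13].

Let $P$ be a vector-valued polynomial of degree at most $m$, and suppose that $|\partial_jP|>s|P|$ at $\xi$. Take an independent standard Gaussian vector $\omega$ and put $f=\omega\cdot P$. With probability at least $1/2$ we have both $|\partial_jf|\ge|\partial_jP|/2$ and $|f|\le2|P|$, and hence $|\partial_jf|>s|f|/4$.

The last inequality forces $\xi_j$ to lie within $4m/s$ of a root of $f$, regarded as a polynomial in that variable. There are at most $m$ roots. Therefore

$$\mathrm{Prob}\big[|\partial_jP|>s|P|\big]\le8m^2/s.$$

Let $K$ be the maximum of 1 and the ratios $|\nabla^{k+1}\Pi|/|\nabla^k\Pi|$ for $0\le k<m$. We use Euclidean norms on tensors and omit derivatives that vanish identically. A union bound gives $\mathrm{Prob}[K>s]\le8N^5/s$, so $\langle\ln K\rangle=O(\ln N)$. With $\rho=1/(3K)$, Taylor's formula gives

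$$|\Pi(X')-\Pi(X)|\le(e^{1/3}-1)|\Pi(X)|\le\tfrac12|\Pi(X)|\qquad\text{for }|X'-X|\le\rho.$$

Within this ball the direction of $\Pi$ thus turns by at most $30^\circ$. The cosine of the turning angle is the product of the cosines of the principal angles between the corresponding tangent spaces of the fibres of $\Phi$. So each principal angle is at most $30^\circ$.

It follows that every segment of length $\rho/2$ starting at $X$ in the tangent space lifts, under orthogonal projection, to a path on the fibre of length at most $\rho/\sqrt3$. The part of the fibre inside the ball therefore has at least the volume of an $n$-ball of radius $\rho/2$.

By the coarea formula, the density $p_Y(Y)$ is the integral over the fibre of the Gaussian density divided by $|\Pi|$. Restricting this integral to the ball yields

$$-\ln p_Y(Y)\le\ln|\Pi(X)|+\tfrac12(|X|+1)^2+n\ln K+O(N\ln N).$$

Taking expectations and applying Jensen's inequality finishes the proof. ∎

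## Appendix B. The infinite detector

Here we prove Theorem 1. The stationary field $A$ is the convolution of complex white noise with $\pi^{-1/2}e^{-|x|^2/2}$. Let $d=\lceil\Lambda\rceil$ and $L=d^2$. Let $S$ be a square of side $L$, and $S'$ the concentric square of side $L-2d$.

Extending the white noise in $S$ periodically produces the field $A_L$ of (3). On $S'$ we have $\langle|A-A_L|^2\rangle=O(e^{-d^2/2})$. Gaussian moment bounds then give

$$\varepsilon^{-2}\int_{S'}\big\langle(|A|^2-|A_L|^2)^2\big\rangle=o(1).\tag{18}$$

For a union $T$ of unit squares, put $f(T;\varepsilon)=H(|A_L|^2|_T;\varepsilon)$. The outputs on different unit squares are independent given $A_L$, so $f$ is monotone and submodular in $T$. The $L^2$ integer translates of $S'$ on the torus cover each unit square $(L-2d)^2$ times. Shearer's inequality for submodular functions gives

$$(1-2d/L)^2f(S;\varepsilon)\le f(S';\varepsilon)\le f(S;\varepsilon).$$

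By Theorem 2 with $\beta=\infty$,

$$f(S';2^{\pm1/2}\varepsilon)=(\theta+o(1))\frac{L^2\Lambda^2}{2\pi}.\tag{19}$$

Since the limit (2) is an infimum, Lemma 1 and (18) give

$$(L-2d)^2\,\mathcal I(\varepsilon)\le f(S';\varepsilon/\sqrt2)+o(1).$$

For the reverse bound, tile a square of side $nL$ with copies of $S$. The periodic fields built from different tiles are independent. Apply Lemma 1 on the union of the inner squares, divide by $n^2$ and let $n\to\infty$. This gives

$$f(S';\sqrt2\,\varepsilon)\le L^2\,\mathcal I(\varepsilon)+o(1).$$

Together with (19), the two bounds prove the formula for $\mathcal I(\varepsilon)$.

Finally, let $Y_1,Y_2$ be two exposures. They are independent given $I$, and their average is a sufficient statistic for $I$. On any square the chain rule therefore gives

$$\mathbf I(Y_1;Y_2)=2H(I;\varepsilon)-H(I;\varepsilon/\sqrt2).$$

Per unit area this tends to $2\mathcal I(\varepsilon)-\mathcal I(\varepsilon/\sqrt2)=(\theta+o(1))\Lambda^2/(2\pi)$. ∎
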